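\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathbb{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\CC}{\textup{\textsc{ConsCheck}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}}
\newcommand{\XP}{\ensuremath{\mathsf{XP}}}
\newcommand{\Wone}{\ensuremath{\mathsf{W}[1]}}
\newcommand{\runin}[1]{\smallskip\noindent\textbf{#1}\quad}
\newcommand{\stage}[1]{\smallskip\noindent\textit{#1}\quad}

\title{Few Negative Samples: A Complete Classification of\\ Consistency Checking over Finite Constraint Languages}
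\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganian, Khazaliya and Simonov proved that finding a $2$-coloring consistent with a collection of positive and negative sample graphs is \NP-hard, but fixed-parameter tractable in the number $t^-$ of negative samples. We determine the complexity of this task for every finite constraint language over every finite domain, even when the two kinds of samples use different languages. Each such problem is polynomial-time solvable, or \NP-hard but fixed-parameter tractable, or \Wone-hard but in \XP, or \NP-hard for a constant value of $t^-$. It is decidable which case applies.

The main new ingredient is the boundary of fixed-parameter tractability, which is given by a condition on ternary polymorphisms that is strictly weaker than having a Mal'tsev polymorphism. One deterministic algorithm solves all tractable cases in time $2^{\bigoh((t^-)^2)}$ times a polynomial, the dependence previously stated for \textsc{2-Coloring} alone. For Mal'tsev languages, which cover all tractable graph coloring problems and all tractable Boolean languages, we reduce the dependence to $2^{\bigoh(t^-)}$.
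\end{abstract}

\section{Introduction}

In a \emph{consistency checking} problem we receive several instances of a search problem, each labeled positive or negative, and look for one object that solves all positive instances and no negative one. This is the computational task behind proper PAC learning, both classically~\cite{PV88} and in the parameterized framework of Brand, Ganian and Simonov~\cite{BGS23}.

Ganian, Khazaliya and Simonov~\cite{GKS23} studied consistency checking for a range of graph problems. They found that negative samples can make easy problems hard, and that taking their number $t^-$ as a parameter often restores tractability. Their first example is \textsc{2-Coloring}: consistency checking is \NP-hard~\cite[Theorem~12]{GKS23}, yet an instance $\I$ can be solved in time $2^{\bigoh((t^-)^2)}\cdot|\I|$~\cite[Theorem~16]{GKS23}. That algorithm relies on the fact that a connected graph has at most two proper $2$-colorings. In this article we replace \textsc{2-Coloring} by an arbitrary finite-domain constraint satisfaction problem (CSP) and determine exactly when the parameter $t^-$ helps.

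\runin{Learning a Hidden Assignment.}
Fix a finite set $\Gamma$ of relations on a finite domain. A sample is a set of $\Gamma$-constraints, and its label says whether a hidden assignment satisfies all of them. Disequality on two elements gives \textsc{2-Coloring}. Other choices give homomorphisms to a fixed graph, $2$-CNF formulas, or Horn clauses and linear equations of bounded width.

The positive samples can be united into one CSP instance. The difficulty lies in choosing, from each negative sample, a constraint to violate. These choices may obstruct each other. For instance, suppose that the positive sample says that the true variables form an independent set in a graph, and that the $i$-th negative sample says that all vertices of color $i$ are false. A consistent assignment is then an independent set containing every color, and finding one is \Wone-hard. We show that, once the underlying CSP is tractable, a form of this example is the only obstacle to fixed-parameter tractability.

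\runin{The Parameterized Complexity of Consistency Checking for CSPs.}
After discarding redundant values, that is, passing to a \emph{core}, consider the following condition, which we call \emph{mixing}. Whenever $R,R'$ are relations allowed in negative samples and $a\in R$, $b\notin R$, $a'\in R'$, $b'\notin R'$, some idempotent ternary polymorphism $m$ satisfies
\[
m(b,a,a)\notin R\qquad\text{and}\qquad m(a',a',b')\notin R'.
\]
If the condition fails, the problem is \Wone-hard. If it holds and the CSP with constants is tractable, the problem is fixed-parameter tractable. The complete classification is Theorem~\ref{thm:main}, and Table~\ref{tab:results} summarizes it.

Most of the work goes into the algorithm. Mixing concerns only two constraints at a time, and it does not prescribe the values that $m$ returns. We show that it nevertheless allows us to violate arbitrarily many constraints at once, provided that they can be ordered so that suitably fixing the earlier ones does not restrict the later ones (Lemma~\ref{lem:many}). A bounded search tree then finds such constraints whenever a solution exists.

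A Mal'tsev polymorphism, which satisfies $m(x,y,y)=m(y,y,x)=x$, always witnesses mixing, and in this case we obtain a single-exponential algorithm. For undirected graphs, Boolean languages and languages containing all unary relations, mixing is equivalent to having such a polymorphism. In particular, consistency checking for \textsc{$H$-Coloring} is fixed-parameter tractable if every component of $H$ is a complete bipartite graph or a clique with all loops, and is \Wone-hard otherwise. The equivalence fails in general: we give a fixed-parameter tractable core that consists of two equivalence relations and has no Mal'tsev polymorphism.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}\toprule
Core & No parameter & Parameter $t^-$ & Example\\\midrule
no WNU & \NP-hard & para-\NP-hard (Prop.~\ref{prop:paranp}) & \textsc{3-Coloring}\\
WNU, not mixing & \NP-hard & \Wone-hard (Thm.~\ref{thm:hard}), in \XP & \textsc{2-SAT}\\
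WNU, mixing, not merging & \NP-hard & \FPT\ (Thms.~\ref{thm:fpt},~\ref{thm:maltsev}) & \textsc{2-Coloring}\\
WNU, merging & $\mathsf{P}$ (Prop.~\ref{prop:merging}) & --- & one unary relation\\\bottomrule
\end{tabular}
\caption{The four cases of Theorem~\ref{thm:main}. WNU stands for a weak near-unanimity polymorphism. All conditions are defined in Section~\ref{sec:prelims}.}
\label{tab:results}
\end{table}

\runin{Related Work.}
The closest general result is the dichotomy of Jonsson, Lagerkvist and Osipov for CSPs with few alien constraints~\cite[Theorem~10]{JLO24}. In our terms, it treats negative samples consisting of a single constraint, so that there is nothing to choose. Our passage to cores, the para-\NP-hard case and membership in \XP\ follow their approach. The boundary of polynomial-time solvability is an algebraic form of the independence property for disjunctive constraints~\cite{CJJK00,BJR02}. We include short proofs of these parts. Our contribution is the boundary between \FPT\ and \Wone-hardness, together with the two algorithms.

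Our reductions use the indicator construction of Jeavons, Cohen and Gyssens~\cite{JCG97}. Simulating independent sets by pairwise conflict gadgets is familiar from CSPs parameterized by solution size~\cite{BM14}. Moving along directed steps inside a relation is in the spirit of Bulatov's local theory of idempotent algebras~\cite{Bul20}, although our steps are defined differently. The single-exponential algorithm uses the signatures of Bulatov and Dalmau~\cite{BD06}. For linear equations modulo~$2$, consistency checking asks for a point outside a union of affine subspaces, a problem studied by Arvind and Guruswami~\cite{AG22}.

\section{Preliminaries}\label{sec:prelims}

We use the standard notions of parameterized complexity~\cite{Cygan15} and write $[n]=\{1,\dots,n\}$. Operations are applied to tuples and to assignments coordinatewise.

\subsection{Consistency Checking over a Template}

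A \emph{template} $\A=(A,\Gamma^+,\Gamma^-)$ consists of a finite nonempty set $A$ and two finite families of relations on $A$. A \emph{constraint} over a variable set $V$ is an expression $R(X)$, where the \emph{scope} $X$ is a tuple of variables, possibly with repetitions, whose length is the arity of $R$. An assignment $s\colon V\to A$ \emph{satisfies} $R(X)$ if $s(X)\in R$, and \emph{violates} it otherwise.

\medskip\noindent
\begin{tabular}{@{}p{\textwidth}@{}}\hline
$\CC(\A)$\\\hline
\textbf{Input:} $\I=(V,(E_i,\lambda_i)_{i\in[t]})$, where each sample $E_i$ is a set of constraints over $V$, with relations from $\Gamma^+$ if $\lambda_i=1$ and from $\Gamma^-$ if $\lambda_i=0$.\\
\textbf{Parameter:} The number $t^-$ of negative samples, i.e., those with $\lambda_i=0$.\\
\textbf{Output:} An assignment $s\colon V\to A$ that, for each $i\in[t]$, satisfies all constraints of $E_i$ if and only if $\lambda_i=1$, or the answer that none exists.\\\hline
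\end{tabular}
\medskip

Such an assignment is a \emph{solution}, and hardness statements refer to deciding whether one exists. We write $\CC(\Gamma)$ if $\Gamma^+=\Gamma^-=\Gamma$. The template is fixed, and constants in $\bigoh$-notation may depend on it. Let $r\ge1$ bound the arities in $\Gamma^-$, and put $D=|A|^r$.

In proofs we abbreviate $k=t^-$ and denote the negative samples by $N_1,\dots,N_k$. For a partial assignment $\rho$, let $S_\rho$ be the set of assignments that extend $\rho$ and satisfy all constraints of all positive samples. For a set $S$ of assignments and a tuple $X$ of variables, let $S[X]=\{s(X)\mid s\in S\}$.

\subsection{Cores and Polymorphisms}

An \emph{endomorphism} of $\A$ is a map $e\colon A\to A$ that preserves every relation of $\Gamma^+$ and the \emph{complement} of every relation of $\Gamma^-$. If $s$ is a solution, then so is $e\circ s$. The template is a \emph{core} if all its endomorphisms are bijective.

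Take an endomorphism $e$ with smallest image $B$, and restrict all relations to $B$. The result is a core: if $g$ is an endomorphism of it, then $g\circ e$ is an endomorphism of $\A$, so $g$ is onto $B$. Every solution over $B$ is a solution over $A$, and $e$ maps solutions over $A$ to solutions over $B$. It therefore suffices to classify cores.

An operation $f$ on $A$ is \emph{idempotent} if $f(p,\dots,p)=p$ for all $p\in A$. Throughout the article, a \emph{polymorphism} of $\A$ is an \textbf{idempotent} operation that preserves every relation of $\Gamma^+$. It need not preserve $\Gamma^-$. Projections are polymorphisms, and so are compositions of polymorphisms. A set of tuples or assignments is \emph{closed} if all polymorphisms preserve it. The sets $S_\rho$ and $S_\rho[X]$ are closed.

An operation $w$ of arity at least two is a \emph{weak near-unanimity} (WNU) operation if $w(q,p,\dots,p)=w(p,q,p,\dots,p)=\dots=w(p,\dots,p,q)$ for all $p,q$. A ternary operation $m$ is \emph{Mal'tsev} if $m(q,p,p)=m(p,p,q)=q$ for all $p,q$. A template with a Mal'tsev polymorphism also has a WNU polymorphism~\cite{MM08}. We use the CSP dichotomy theorem in the following form.

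\begin{theorem}[\cite{Bul17,Zhuk20}; hardness by~\cite{BJK05,MM08}]\label{thm:csp}
Satisfiability of constraints over $\Gamma^+\cup\{\{p\}\mid p\in A\}$ is decidable in polynomial time if $\A$ has a WNU polymorphism, and is \NP-complete otherwise.
\end{theorem}

\begin{lemma}[cf.~\cite{JLO24}]\label{lem:oracle}
Suppose that $\A$ has a WNU polymorphism.
\begin{enumerate}
\item In polynomial time one can find a member of $S_\rho$ or report that it is empty, and compute $S_\rho[X]$ for a tuple $X$ of length at most $r$.
\item Given $k$ constraints over $\Gamma^-$, in time $D^k\cdot|\I|^{\bigoh(1)}$ one can find a member of $S_\emptyset$ violating all of them or report that there is none.
\item $\CC(\A)$ is in \XP.
\end{enumerate}
\end{lemma}
\begin{proof}
A partial assignment is a set of singleton constraints, so Theorem~\ref{thm:csp} decides whether $S_\rho$ is empty. We find a member by fixing the variables one at a time, and we compute $S_\rho[X]$ by testing at most $D$ values. For the second statement, try all combinations of violating values for the $k$ scopes. For the third, try all ways of selecting one constraint from each negative sample.
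\end{proof}

\subsection{The Classification}

\begin{definition}\label{def:mixing}
A \emph{flip} is a triple $(R,a,b)$, where $R\in\Gamma^-$ and $a,b$ are tuples of the arity of $R$ with $a\in R$ and $b\notin R$. Two flips $(R,a,b)$ and $(R',a',b')$ are \emph{compatible} if there is a ternary polymorphism $m$ with $m(b,a,a)\notin R$ and $m(a',a',b')\notin R'$. The template is \emph{mixing} if any two flips, equal or not, are compatible.

The template is \emph{merging} if it has a binary polymorphism $f$ such that, for all $R\in\Gamma^-$, we have $f(a,b)\notin R$ whenever $a\notin R$ or $b\notin R$.
\end{definition}

A merging template is mixing, as witnessed by $m(x,y,z)=f(x,z)$. We can now state our main result.

\begin{theorem}\label{thm:main}
Every core template $\A$ falls into exactly one of the following cases.
\begin{enumerate}
\item $\A$ has no WNU polymorphism. Then $\CC(\A)$ is \NP-hard even when $t^-$ is bounded by a constant depending on $\A$.
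\item $\A$ has a WNU polymorphism and is not mixing. Then $\CC(\A)$ is \NP-hard, \Wone-hard and in \XP.
\item $\A$ has a WNU polymorphism and is mixing but not merging. Then $\CC(\A)$ is \NP-hard and can be solved in time $2^{\bigoh((t^-)^2)}\cdot|\I|^{\bigoh(1)}$.
\item $\A$ has a WNU polymorphism and is merging. Then $\CC(\A)$ can be solved in polynomial time.
\end{enumerate}
If $\A$ has a Mal'tsev polymorphism, then $\CC(\A)$ can be solved in time $2^{\bigoh(t^-)}\cdot|\I|^{\bigoh(1)}$.
\end{theorem}

The theorem is the combination of Lemma~\ref{lem:oracle}, Propositions~\ref{prop:paranp} and~\ref{prop:merging}, and Theorems~\ref{thm:hard}, \ref{thm:fpt} and~\ref{thm:maltsev}. The case distinction is decidable: computing a core and testing Definition~\ref{def:mixing} involve only operations of arity at most three, and the existence of a WNU polymorphism is decidable by~\cite{MM08,Sig10}.

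\section{Lower Bounds: Simulating Constants and Conflicts}\label{sec:lower}

Our reductions use distinct variables $c_p$, $p\in A$, in place of constants. An assignment $s$ is \emph{anchored} if $s(c_p)=p$ for every $p$.

\begin{lemma}\label{lem:anchor}
Let $\A$ be a core. By adding a constant number of samples of constant size to an instance $\I$, one obtains an instance that has a solution if and only if $\I$ has an anchored solution.
\end{lemma}
\begin{proof}
Add a positive sample containing $R(c_{a_1},\dots,c_{a_n})$ for every $R\in\Gamma^+$ and $a\in R$. For every $R\in\Gamma^-$ and $b\notin R$, add the negative sample $\{R(c_{b_1},\dots,c_{b_n})\}$. An assignment $s$ is consistent with the new samples exactly when $e\colon p\mapsto s(c_p)$ is an endomorphism. In particular, anchored solutions remain solutions. Conversely, if $s$ solves the new instance, then $e$ is a permutation. Its inverse is a power of $e$ and hence an endomorphism, so $e^{-1}\circ s$ is an anchored solution.
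\end{proof}

\begin{proposition}[cf.~\cite{JLO24}]\label{prop:paranp}
If a core $\A$ has no WNU polymorphism, then $\CC(\A)$ is \NP-hard even when $t^-$ is bounded by a constant.
\end{proposition}
\begin{proof}
Take an instance of the \NP-hard problem of Theorem~\ref{thm:csp}. We may assume that no variable has two different singleton constraints. Replace each variable constrained to $\{p\}$ by $c_p$, and let the remaining constraints form a positive sample. The result has an anchored solution exactly when the original instance is satisfiable. Now apply Lemma~\ref{lem:anchor}.
\end{proof}

Next we turn two incompatible flips into a gadget that forbids selecting two vertices together.

\begin{theorem}\label{thm:hard}
If a core $\A$ is not mixing, then $\CC(\A)$ is \NP-hard, and it is \Wone-hard parameterized by $t^-$.
\end{theorem}
\begin{proof}
We reduce from \textsc{Multicolored Independent Set}, which is \NP-hard and \Wone-hard~\cite{Cygan15}. The input is a simple graph $G$ whose vertices are partitioned into classes $V_1,\dots,V_\kappa$, the parameter is $\kappa$, and we seek an independent set with one vertex from each class. Fix incompatible flips $(R,a,b)$ and $(R',a',b')$.

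\stage{Construction.}
For each vertex $v$ and all $p\ne q$ in $A$, create variables $x^v_{p,q}$ and $y^v_{p,q}$. Both $x^v_{p,p}$ and $y^v_{p,p}$ denote $c_p$. Let $X^v$ be the tuple with entries $x^v_{a_j,b_j}$, and let $Y^v$ be the tuple with entries $y^v_{a'_j,b'_j}$. For each $i\in[\kappa]$, create the two negative samples
\[
\{R(X^v)\mid v\in V_i\}\qquad\text{and}\qquad\{R'(Y^v)\mid v\in V_i\}.
\]
An ordered pair $(v,w)$ of distinct vertices is a \emph{conflict} if $v$ and $w$ are adjacent or lie in the same class. For each conflict, define a map $\gamma=\gamma_{v,w}$ from $A^3$ to variables by
\[
\gamma(q,p,p)=x^v_{p,q},\qquad \gamma(p,p,q)=y^w_{p,q},
\]
using a fresh variable for every other triple. This is well defined: a triple of both forms is some $(p,p,p)$, and both rules send it to $c_p$. For every $T\in\Gamma^+$, say of arity $n$, and all $\alpha,\beta,\delta\in T$, put the constraint
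\[
T\bigl(\gamma(\alpha_1,\beta_1,\delta_1),\dots,\gamma(\alpha_n,\beta_n,\delta_n)\bigr)
\]
into the positive sample. An anchored assignment $s$ satisfies the constraints of this conflict exactly when $s\circ\gamma$ is a polymorphism. Finally, apply Lemma~\ref{lem:anchor}. The construction takes polynomial time, and $t^-=2\kappa+\bigoh(1)$.

\stage{Correctness.}
Let $K$ be an independent set with one vertex from each class. Give $x^v_{p,q}$ and $y^v_{p,q}$ the value $q$ if $v\in K$, and the value $p$ otherwise. This assignment $s$ is anchored. A conflict $(v,w)$ has at most one vertex in $K$. Hence its fresh variables can be set so that $s\circ\gamma_{v,w}$ is the first projection if $v\in K$, the third projection if $w\in K$, and the second projection otherwise. The positive sample is thus satisfied. For $v\in K$ we have $s(X^v)=b$ and $s(Y^v)=b'$, so every negative sample contains a violated constraint.

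Conversely, let $s$ be an anchored solution. For each $i$, choose $v_i,w_i\in V_i$ with $s(X^{v_i})\notin R$ and $s(Y^{w_i})\notin R'$. If some $(v_i,w_j)$ were a conflict, then $m=s\circ\gamma_{v_i,w_j}$ would be a polymorphism with
\[
m(b,a,a)=s(X^{v_i})\notin R,\qquad m(a',a',b')=s(Y^{w_j})\notin R',
\]
contrary to the choice of the flips. Taking $i=j$ gives $v_i=w_i$, and taking $i\neq j$ then shows that $\{v_1,\dots,v_\kappa\}$ is independent.
\end{proof}

The binary version of this construction settles the unparameterized complexity, along the lines of~\cite{CJJK00,BJR02}.

\begin{proposition}\label{prop:merging}
Let $\A$ be a core with a WNU polymorphism. Then $\CC(\A)$ can be solved in polynomial time if $\A$ is merging, and is \NP-hard otherwise.
\end{proposition}
\begin{proof}
Suppose that $f$ witnesses merging. Lemma~\ref{lem:oracle} handles $k=0$. Otherwise, use it to find for each $i\in[k]$ some $s_i\in S_\emptyset$ violating a constraint of $N_i$. If some $s_i$ does not exist, there is no solution. If all exist, then $f(s_1,f(s_2,\dots,f(s_{k-1},s_k)\dots))$ is a solution. Now suppose that $\A$ is not merging. We reduce from \textsc{Satisfiability}.

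\stage{Construction.}
Consider a gadget with variables $z_{p,q}$ for $p,q\in A$, where $z_{p,p}=c_p$. Its positive constraints are $T(z_{\alpha_1,\beta_1},\dots,z_{\alpha_n,\beta_n})$ for $T\in\Gamma^+$ and $\alpha,\beta\in T$. The anchored assignments satisfying them are exactly the binary polymorphisms. Let $L$ consist of all constraints $R(z_{a_1,b_1},\dots,z_{a_n,b_n})$ with $R\in\Gamma^-$ and with $a\notin R$ or $b\notin R$. Call a subset of $L$ \emph{feasible} if one binary polymorphism violates all its members. The projections show that sets of size at most one are feasible, whereas $L$ is infeasible. Let $F$ be a minimal infeasible subset, and take distinct $C,C'\in F$.

Given a CNF formula, make a copy of the gadget for each Boolean variable. The copies share only the variables $c_p$. In each copy, turn every member of $F\setminus\{C,C'\}$ into a negative sample of its own. For each clause, add a negative sample containing the corresponding copy of $C$ for each positive literal and of $C'$ for each negative literal. Apply Lemma~\ref{lem:anchor}.

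\stage{Correctness.}
From a satisfying assignment we get an anchored solution by violating $F\setminus\{C'\}$ in the copies of true variables and $F\setminus\{C\}$ in the other copies. Conversely, an anchored solution never violates both $C$ and $C'$ in one copy. Setting a variable to true exactly when its copy of $C$ is violated therefore satisfies every clause.
\end{proof}

\section{Consistency Checking for Mixing Templates}\label{sec:fpt}

Throughout this section $\A$ is mixing. With a Mal'tsev polymorphism, a closed set containing $(x,y)$, $(x',y)$ and $(x,y')$ must also contain $(x',y')$. This can fail for mixing templates. We first identify a restricted kind of change, called a step, for which it still holds.

Let $\M$ be the set of binary polymorphisms. For $g,u\in\M$, define
\[
(g*u)(p,q)=g(p,u(p,q)).
\]
This product is associative and has the second projection as its identity, so $\M$ is a finite monoid. We say that $u\in\M$ \emph{keeps} the flip $\varphi=(R,a,b)$ if $u(a,b)\notin R$. We call $u$ \emph{minimal for $\varphi$} if it keeps $\varphi$ and, for every $g\in\M$ such that $g*u$ keeps $\varphi$, there is $h\in\M$ with $h*g*u=u$. In other words, any further operation that retains the violation can be undone. Let $\U$ be the set of operations that are minimal for some flip.

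\begin{lemma}\label{lem:minimal}
\begin{enumerate}
\item For every flip, some operation is minimal for it.
\item For every $u\in\U$ there is $\tilde u\in\U$ with $\tilde u*u=u$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second projection keeps every flip. Among the operations keeping a flip $\varphi$, choose $u$ for which $\M*u=\{h*u\mid h\in\M\}$ has the smallest size. If $g*u$ keeps $\varphi$, then the inclusion $\M*g*u\subseteq\M*u$ is an equality. Since $u\in\M*u$, the first statement follows.

For the second, let $u$ be minimal for $\varphi=(R,a,b)$. Then $\psi=(R,a,u(a,b))$ is a flip; let $v$ be minimal for it. As $v*u$ keeps $\varphi$, there is $h$ with $h*v*u=u$. Put $\tilde u=h*v$. We have $\tilde u*u=u$, which also shows that $\tilde u$ keeps $\psi$. Suppose that $g*\tilde u=(g*h)*v$ keeps $\psi$. By the minimality of $v$, there is $h'$ with $h'*g*\tilde u=v$, and so $(h*h')*g*\tilde u=\tilde u$. Thus $\tilde u$ is minimal for $\psi$.
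\end{proof}

For tuples $x,x'$ of equal length, we write $x\to x'$ and speak of a \emph{step} if $x'=u(x,w)$ for some $u\in\U$ and some tuple $w$. We use the same notation for assignments. Note that $s\to s'$ implies $s(X)\to s'(X)$ for every tuple $X$ of variables. We do not assume that steps can be reversed.

\begin{lemma}\label{lem:square}
Let $Q\subseteq A^n\times A^{n'}$ be closed, and let $x\to x'$ and $y\to y'$. If $Q$ contains $(x,y)$, $(x',y)$ and $(x,y')$, then it contains $(x',y')$.
\end{lemma}
\begin{proof}
Write $x'=u(x,w)$ and $y'=v(y,w')$, where $u$ is minimal for $\varphi=(R,a,b)$ and $v$ is minimal for $\varphi'=(R',a',b')$. The flips $(R,a,u(a,b))$ and $(R',a',v(a',b'))$ are compatible, so some polymorphism $m$ satisfies
\[
m(u(a,b),a,a)\notin R,\qquad m(a',a',v(a',b'))\notin R'.
\]
Put $g_1(p,q)=m(q,p,p)$ and $g_2(p,q)=m(p,p,q)$. Then $g_1*u$ keeps $\varphi$ and $g_2*v$ keeps $\varphi'$. By minimality there are $h_1,h_2\in\M$ with $h_1*g_1*u=u$ and $h_2*g_2*v=v$. Let $x''=m(x',x,x)$ and $y''=m(y,y,y')$. Evaluating the two identities at $(x,w)$ and at $(y,w')$ gives
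\[
h_1(x,x'')=x',\qquad h_2(y,y'')=y'.
\]
Since $Q$ is closed and polymorphisms are idempotent, each of the following pairs in turn belongs to $Q$:
\begin{align*}
m\bigl((x',y),(x,y),(x,y')\bigr)&=(x'',y''),\\
m\bigl((x,y),(x,y),(x,y')\bigr)&=(x,y''),\\
h_1\bigl((x,y''),(x'',y'')\bigr)&=(x',y''),\\
h_2\bigl((x',y),(x',y'')\bigr)&=(x',y').\qedhere
\end{align*}
\end{proof}

We now pass from two constraints to arbitrarily many. The independence assumption in the next lemma concerns only one reference assignment $z$, which may well satisfy all the constraints. This is what will allow an algorithm to establish it.

\begin{lemma}\label{lem:many}
Let $S\subseteq A^V$ be closed, let $z\in S$, and let $R_1(X_1),\dots,R_k(X_k)$ be constraints over $\Gamma^-$. Suppose that for each $\ell\in[k]$:
\begin{enumerate}
\item[(a)] $S[X_\ell]\not\subseteq R_\ell$, and
\item[(b)] for every $y\in S[X_\ell]$, some $s\in S$ agrees with $z$ on $X_1,\dots,X_{\ell-1}$ and has $s(X_\ell)=y$.
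\end{enumerate}
Then some member of $S$ violates all $k$ constraints.
\end{lemma}
\begin{proof}
Call $s\in S$ \emph{reachable} if there is a sequence $z=s_0\to s_1\to\dots\to s_n=s$ of members of $S$, where $n\ge0$. We prove by induction on $\ell$ that some reachable assignment violates the first $\ell$ constraints. For $\ell=0$, take $z$.

Let $z=s_0\to\dots\to s_n$ be such a sequence, with $s_n$ violating the first $\ell-1$ constraints. We may assume that $s_n$ satisfies $R_\ell(X_\ell)$. Let $X$ be the concatenation of $X_1,\dots,X_{\ell-1}$, which is empty if $\ell=1$, and put
\[
Q=\{(s(X),s(X_\ell))\mid s\in S\},\qquad x_i=s_i(X),\qquad y_i=s_i(X_\ell).
\]
By (a) there is $b\in S[X_\ell]\setminus R_\ell$. Let $u$ be minimal for the flip $(R_\ell,y_n,b)$, and put $y_{n+1}=u(y_n,b)$. Then $y_{n+1}\in S[X_\ell]\setminus R_\ell$, and we have two sequences of steps
\[
x_0\to\dots\to x_n\qquad\text{and}\qquad y_0\to\dots\to y_n\to y_{n+1}.
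\]
We claim that $(x_i,y_j)\in Q$ whenever $0\le i\le n$ and $i\le j\le n+1$, and argue by induction on $i+j$. The case $i=0$ is (b), and the case $i=j$ is witnessed by $s_i$. If $0<i<j$, then $Q$ contains $(x_{i-1},y_{j-1})$, $(x_i,y_{j-1})$ and $(x_{i-1},y_j)$. As $Q$ is closed, Lemma~\ref{lem:square} gives $(x_i,y_j)\in Q$.

In particular, some $w\in S$ has $w(X)=x_n$ and $w(X_\ell)=y_{n+1}$. It remains to obtain these values in a reachable assignment. Take $\tilde u\in\U$ with $\tilde u*u=u$ from Lemma~\ref{lem:minimal}, and let $s'=\tilde u(s_n,w)$. Then $s'\in S$ and $s_n\to s'$. Moreover,
\[
s'(X)=\tilde u(x_n,x_n)=x_n,\qquad s'(X_\ell)=\tilde u(y_n,u(y_n,b))=y_{n+1}.
\]
Thus $s'$ is reachable and violates the first $\ell$ constraints.
\end{proof}

The algorithm tries to select constraints as in Lemma~\ref{lem:many}, one from each negative sample, while guessing their values. It always selects a constraint with as many possible values as it can. A failed attempt then lowers this maximum for an entire sample, which can happen only a constant number of times per sample.

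\begin{theorem}\label{thm:fpt}
If $\A$ is mixing and has a WNU polymorphism, then $\CC(\A)$ can be solved in time $2^{\bigoh((t^-)^2)}\cdot|\I|^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:oracle} we may assume that $k\ge1$ and $S_\emptyset\neq\emptyset$. A constraint $R(X)$ is \emph{open} under a partial assignment $\rho$ if $S_\rho[X]\not\subseteq R$. The \emph{level} of $N_i$ is
\[
d_i(\rho)=\max\bigl\{\,|S_\rho[X]|\;\bigm|\; R(X)\in N_i\text{ is open under }\rho\,\bigr\},
\]
with $d_i(\rho)=0$ if $N_i$ has no open constraint. Levels lie in $\{0,\dots,D\}$, are computable in polynomial time, and do not increase when $\rho$ is extended.

We run the following procedure $\textsc{Search}(\rho)$, starting with $\rho=\emptyset$.
\begin{enumerate}
\item If $d_i(\rho)=0$ for some $i$, abandon the current branch.
\item Put $\rho_0=\rho$. For $\ell=1,\dots,k$, do the following.
\begin{enumerate}
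\item If $d_\ell(\rho_{\ell-1})<d_\ell(\rho)$, leave the current call and continue with $\textsc{Search}(\rho_{\ell-1})$.
\item Otherwise, select any $R_\ell(X_\ell)\in N_\ell$ that is open under $\rho_{\ell-1}$ and has $|S_{\rho_{\ell-1}}[X_\ell]|=d_\ell(\rho)$. Branch over $y\in S_{\rho_{\ell-1}}[X_\ell]$, and let $\rho_\ell$ extend $\rho_{\ell-1}$ by $X_\ell\mapsto y$.
\end{enumerate}
\item If all $k$ constraints have been selected, use Lemma~\ref{lem:oracle} to find a member of $S_\emptyset$ violating all of them. Output it and stop.
\end{enumerate}
If every branch is abandoned, we report that there is no solution.

\stage{Running time.}
Each recursive call decreases $\sum_i d_i(\rho)$, which is at most $kD$ initially and is positive in every call that passes the first instruction. A branch therefore contains at most $kD$ such calls. Each of them branches at most $k$ times, into at most $D$ cases. The search tree has at most $D^{Dk^2}$ leaves, and the third instruction takes time $D^k\cdot|\I|^{\bigoh(1)}$.

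\stage{Correctness.}
We first show that the assignment sought in the third instruction exists. Every branching preserves the existence of an extension satisfying the positive samples, so we can choose $z\in S_{\rho_k}$. We apply Lemma~\ref{lem:many} with $S=S_\rho$, where $\rho$ is the argument of the current call. Each $R_\ell(X_\ell)$ is open under $\rho_{\ell-1}$ and hence under $\rho$, which gives (a). It follows that
\[
|S_\rho[X_\ell]|\le d_\ell(\rho)=|S_{\rho_{\ell-1}}[X_\ell]|.
\]
Since $S_{\rho_{\ell-1}}\subseteq S_\rho$, we get $S_\rho[X_\ell]=S_{\rho_{\ell-1}}[X_\ell]$. All members of $S_{\rho_{\ell-1}}$ agree with $z$ on $X_1,\dots,X_{\ell-1}$, which gives (b). So the assignment exists, and it is a solution.

Conversely, let $s^*$ be a solution, and follow the branch that always chooses $y=s^*(X_\ell)$. Then $s^*$ extends every partial assignment on this branch, so every negative sample retains an open constraint. The branch is finite and is never abandoned. Hence it reaches the third instruction, unless a solution has already been output.
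\end{proof}

The usual correspondence with learning~\cite{PV88,BGS23} now applies. In \textsc{$\Gamma$-Learning}, sets of $\Gamma$-constraints over $V$ are drawn from an unknown distribution and labeled according to a hidden assignment. With probability at least $1-\delta$, the learner must return an assignment whose labeling error is at most $\varepsilon$. The parameter is a given bound $\ell$ on the number of negatively labeled samples in the support of the distribution.

\begin{corollary}
If the core of $(A,\Gamma,\Gamma)$ is mixing and has a WNU polymorphism, then \textup{\textsc{$\Gamma$-Learning}} can be solved with polynomially many samples in time $2^{\bigoh(\ell^2)}\cdot(|V|+1/\varepsilon+1/\delta)^{\bigoh(1)}$. Otherwise it has no fixed-parameter learning algorithm, unless all problems in \Wone\ have randomized fixed-parameter algorithms.
\end{corollary}
\begin{proof}
Draw $\lceil(|V|\ln|A|+\ln(1/\delta))/\varepsilon\rceil$ samples, remove duplicates, and apply Theorem~\ref{thm:fpt} to the core. By a union bound over the $|A|^{|V|}$ assignments, with probability at least $1-\delta$ every consistent assignment has error at most $\varepsilon$.

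Conversely, given an instance with $t$ samples, run a learner on the uniform distribution over them, with $\ell=t^-$, $\varepsilon=1/(t+1)$ and $\delta=1/2$. Stop it at its time bound and verify its output. This finds a solution with probability at least $1/2$ if one exists. The claim follows from Proposition~\ref{prop:paranp} and Theorem~\ref{thm:hard}.
\end{proof}

\section{Consistency Checking for Mal'tsev Templates}\label{sec:maltsev}

With a Mal'tsev polymorphism, a search tree of linear depth suffices. The reason is the following known bound on chains of closed sets, whose proof we recall.

\begin{lemma}[after~\cite{BD06}]\label{lem:chain}
If $\A$ has a Mal'tsev polymorphism $m$, then a chain of nonempty closed subsets of $A^n$ has at most $n|A|^2$ strict inclusions.
\end{lemma}
\begin{proof}
The \emph{signature} of $Q\subseteq A^n$ is the set of triples $(i,x_i,x'_i)$ such that $i\in[n]$ and $x,x'\in Q$ agree on the first $i-1$ coordinates. Signatures are monotone under inclusion and have size at most $n|A|^2$. It suffices to show that nonempty closed sets $Q'\subseteq Q$ with the same signature are equal.

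Let $y\in Q$, and suppose that $y'\in Q'$ agrees with $y$ on the first $i-1$ coordinates. Then $(i,y'_i,y_i)$ is in the common signature, so it is witnessed by some $x,x'\in Q'$. The tuple $m(y',x,x')\in Q'$ agrees with $y$ on the first $i$ coordinates. By induction, $y\in Q'$.
\end{proof}

\begin{theorem}\label{thm:maltsev}
If $\A$ has a Mal'tsev polymorphism $m$, then $\CC(\A)$ can be solved in time $2^{\bigoh(t^-)}\cdot|\I|^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
Again assume that $k\ge1$ and $S_\emptyset\ne\emptyset$. A partial assignment \emph{settles} $N_i$ if it assigns all variables of some constraint in $N_i$ and violates that constraint. We explore a search tree of partial assignments with root $\emptyset$. If a node $\rho$ settles all negative samples, we output any member of $S_\rho$, which is a solution. Otherwise we take any unsettled sample $N_i$ and any constraint $R(X)\in N_i$ that is open under $\rho$, abandoning the node if $N_i$ has none. The children of $\rho$ are its extensions by $X\mapsto y$ for $y\in S_\rho[X]$. We explore the tree to depth $k+rk|A|^2$. By Lemma~\ref{lem:oracle}, this takes the claimed time.

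Suppose that $s^*$ is a solution. From each negative sample choose a constraint violated by $s^*$, and let $Y$ be the concatenation of their scopes. Its length is at most $rk$. Call $\rho$ \emph{promising} if $s^*(Y)\in S_\rho[Y]$. The root is promising, and a promising node is never abandoned.

Consider a promising node $\rho$ that branches on $R(X)\in N_i$. We claim that it has a promising child $\rho'$ that settles $N_i$ or satisfies $S_{\rho'}[Y]\subsetneq S_\rho[Y]$. Let $Q=\{(s(X),s(Y))\mid s\in S_\rho\}$, and choose $y$ with $(y,s^*(Y))\in Q$. The child for $y$ is promising, so we are done unless $\{y\}\times S_\rho[Y]\subseteq Q$. In that case take $(b,q)\in Q$ with $b\notin R$, which exists since $R(X)$ is open. Then
\[
m\bigl((b,q),(y,q),(y,s^*(Y))\bigr)=(b,s^*(Y))\in Q.
\]
Thus the child for $b$ is promising and settles $N_i$, proving the claim.

Follow such children from the root. A new sample is settled at most $k$ times. The nonempty closed set $S_\rho[Y]$ never grows, and by Lemma~\ref{lem:chain} it shrinks at most $rk|A|^2$ times. Within the depth bound we therefore reach a node that settles all negative samples.
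\end{proof}

\section{Consistency Checking for Selected Languages}\label{sec:selected}

We now make the boundary explicit for several families, beginning with the direct generalization of \textsc{2-Coloring}. Let $H$ be an undirected graph with edge relation $E$. The problem \textsc{ConsCheck: $H$-Coloring} is $\CC(\{E\})$: it asks for one map to $H$ that is a homomorphism from exactly the positive sample graphs. Loops are allowed in $H$ and in the samples. If $H$ is loopless, then no assignment satisfies a sample with a loop, so the results also hold for simple samples. We count an isolated vertex without a loop as a complete bipartite graph.

\begin{theorem}\label{thm:graphs}
If every component of $H$ is a complete bipartite graph or a clique with all loops, then \textup{\textsc{ConsCheck: $H$-Coloring}} can be solved in time $2^{\bigoh(t^-)}\cdot|\I|^{\bigoh(1)}$. For every other $H$ it is \Wone-hard. Moreover, it is polynomial-time solvable if $E=W\times W$ for some set $W$ of vertices, and \NP-hard otherwise.
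\end{theorem}
\begin{proof}
Endomorphisms preserve edges and non-edges, so they identify only vertices with equal neighborhoods. The core $H'$ is therefore obtained by keeping one vertex for each neighborhood. The condition on the components of $H$ says exactly that every vertex of $H'$ has at most one neighbor. From now on, $E$ denotes the edge relation of $H'$.

If every vertex of $H'$ has at most one neighbor, then $E$ is a partial bijection. It is preserved by the Mal'tsev operation that maps $(x,y,z)$ to $z$ if $x=y$ and to $x$ otherwise. Hence Theorem~\ref{thm:maltsev} applies.

Otherwise some vertex $q$ has two neighbors. Their neighborhoods differ, so we can name them $p,p'$ and find $q'$ with $(p,q),(p',q),(p,q')\in E$ and $(p',q')\notin E$. Suppose that the core is mixing. Let $u$ be minimal for the flip $(E,(p,q'),(p',q'))$, and put $p''=u(p,p')$. Then $(p'',q')\notin E$, while $(p'',q)\in E$ because $u$ preserves $E$. Let $v$ be minimal for the flip $(E,(p'',q),(p'',q'))$, and put $q''=v(q,q')$. Then $(p'',q'')\notin E$ and $(p,q'')\in E$. Since $p\to p''$ and $q\to q''$, this contradicts Lemma~\ref{lem:square}. Thus Theorem~\ref{thm:hard} applies.

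For the last statement, it remains to consider the case where $E$ is a partial bijection. Let $W'$ be its domain, and let $\bar p$ be the neighbor of $p\in W'$. If $f$ witnesses merging and $p,q\in W'$, then $f(p,q)$ is adjacent to $f(\bar p,\bar q)$ and hence lies in $W'$. If $f(p',q')=f(p,q)$, then merging forces $(p',\bar p),(q',\bar q)\in E$, so $(p',q')=(p,q)$. Thus $f$ maps $W'\times W'$ injectively into $W'$, and $|W'|\le1$. Conversely, if $|W'|\le1$, then $H'$ consists of at most one isolated vertex and at most one looped vertex. Ordering them in this way, the minimum operation witnesses merging. Since $|W'|\le1$ is equivalent to the stated condition on $H$, Proposition~\ref{prop:merging} completes the proof.
\end{proof}

For $H=K_2$ this gives~\cite[Theorems~12 and~16]{GKS23}, the latter with a single-exponential bound. For the path on four vertices the problem is already \Wone-hard, although the graphs that map homomorphically to this path are again just the bipartite graphs.

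For the next two families we need the local criterion for Mal'tsev operations.

\begin{lemma}[after~\cite{FV09}]\label{lem:local}
Suppose that for all $p,q,p',q'\in A$ some polymorphism $m$ satisfies $m(q,p,p)=q$ and $m(p',p',q')=q'$. Then $\A$ has a Mal'tsev polymorphism.
\end{lemma}
\begin{proof}
Call $m$ \emph{left-correct} on $(p,q)$ if $m(q,p,p)=q$, and \emph{right-correct} on $(p,q)$ if $m(p,p,q)=q$. Fix $K\subseteq A^2$, and suppose that for every pair some polymorphism is left-correct on that pair and right-correct on $K$. Let $m_1$ be left-correct on $L$ and right-correct on $K$. Given $(p,q)$, take $m_2$ that is left-correct on $(m_1(q,p,p),q)$ and right-correct on $K$. Then $m_2(x,m_1(x,y,y),m_1(x,y,z))$ is left-correct on $L\cup\{(p,q)\}$ and right-correct on $K$. By induction, some polymorphism is left-correct on $A^2$ and right-correct on $K$.

Apply this to each singleton $K$. After reversing the order of the arguments of the resulting operations, we can apply it once more with $K=A^2$.
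\end{proof}

\begin{corollary}\label{cor:clauses}
Suppose that $\Gamma^-$ contains $A\setminus\{q\}$ for every $q\in A$. Then $\CC(\A)$ can be solved in time $2^{\bigoh(t^-)}\cdot|\I|^{\bigoh(1)}$ if $\A$ has a Mal'tsev polymorphism, and is \Wone-hard otherwise.
\end{corollary}
\begin{proof}
Every endomorphism fixes every $q$, so $\A$ is a core. If it is mixing, then the flips $(A\setminus\{q\},p,q)$ for $p\ne q$ give the hypothesis of Lemma~\ref{lem:local}; projections handle the cases $p=q$ and $p'=q'$. Now use Theorems~\ref{thm:hard} and~\ref{thm:maltsev}.
\end{proof}

This covers $\CC(\Gamma)$ whenever $\Gamma$ contains all unary relations. It also classifies, for an arbitrary $\Gamma$, the problem of satisfying $\Gamma$-constraints together with $k$ clauses $(x_1=q_1)\vee\dots\vee(x_n=q_n)$ of unbounded length.

\begin{corollary}\label{cor:boolean}
Let $\Gamma$ be a Boolean language. If $\Gamma$ is affine, then $\CC(\Gamma)$ can be solved in time $2^{\bigoh(t^-)}\cdot|\I|^{\bigoh(1)}$. If it is Horn, dual Horn or bijunctive but not affine, then the problem is \Wone-hard and in \XP. Otherwise it is \NP-hard for a constant value of $t^-$.
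\end{corollary}
\begin{proof}
By Post's classification~\cite{Post41}, a Boolean language has an idempotent WNU polymorphism exactly when it belongs to one of the four named classes, and a Mal'tsev polymorphism exactly when it is affine. We may assume that some relation is neither empty nor full. Then no constant map is an endomorphism, so the template is a core. It remains to show that mixing implies that $\Gamma$ is affine.

Say that $(p,q)$ \emph{occurs} if there is a flip $(R,a,b)$ in which $b$ arises from $a$ by changing one coordinate from $p$ to $q$. At least one of $(0,1)$ and $(1,0)$ occurs, since the hypercube is connected. For such a flip and an idempotent $m$, the condition $m(b,a,a)\notin R$ means $m(q,p,p)=q$, and $m(a,a,b)\notin R$ means $m(p,p,q)=q$. If both pairs occur, Lemma~\ref{lem:local} gives a Mal'tsev polymorphism.

By symmetry, suppose that only $(0,1)$ occurs. Then every relation is closed under changing ones to zeros. Mixing gives a polymorphism with $m(1,0,0)=m(0,0,1)=1$, and $m(x,\mathbf 0,y)=x\vee y$ whenever $x$ and $y$ have disjoint supports. Every nonempty relation is therefore a product of copies of $\{0\}$ and $\{0,1\}$, and hence is affine.
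\end{proof}

These results might suggest that Mal'tsev polymorphisms explain every tractable case with $\Gamma^+=\Gamma^-$. Our final result shows that they do not.

\begin{proposition}\label{prop:example}
There are equivalence relations $E_1,E_2$ on a $12$-element set such that the template with $\Gamma^+=\Gamma^-=\{E_1,E_2\}$ is a mixing core with a WNU polymorphism and without a Mal'tsev polymorphism.
\end{proposition}
\begin{proof}
Let $B=\{0,1\}^2$, and call the two bits of an element its \emph{height} and its \emph{tag}. Let $A$ consist of the pairs $(\alpha,\beta)\in B^2$ in which the height of $\alpha$ is at most that of $\beta$. Two pairs are related by $E_i$ if their $i$-th components agree. Distinct elements are separated by $E_1$ or $E_2$, so every endomorphism is injective.

Call a ternary operation $f$ on $B$ \emph{admissible} if it is idempotent and acts as the Boolean majority on heights. Its tags on nonconstant triples are arbitrary. As majority is monotone, applying an admissible $f$ to both components gives a polymorphism. Taking the majority of the tags as well gives a WNU polymorphism.

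Consider flips $(E_i,a,b)$ and $(E_j,a',b')$. The $i$-th components of $a$ and $b$ have the form $(\beta,\beta)$ and $(\beta_1,\beta_2)$ with $\beta_1\ne\beta_2$. Define $\beta',\beta'_1,\beta'_2$ likewise from the $j$-th components of $a'$ and $b'$. We need an admissible $f$ with
\[
f(\beta_1,\beta,\beta)\ne f(\beta_2,\beta,\beta),\qquad f(\beta',\beta',\beta'_1)\ne f(\beta',\beta',\beta'_2).
\]
Each inequality compares two distinct triples, at least one of which is nonconstant, and no nonconstant triple appears in both inequalities. The tags can thus be chosen to satisfy both. Hence the template is mixing.

Finally, let $\alpha,\beta\in B$ have heights $0$ and $1$, respectively, and put $x=(\alpha,\alpha)$, $y=(\alpha,\beta)$ and $z=(\beta,\beta)$. If $m$ were a Mal'tsev polymorphism, then $m(x,y,z)$ would be $E_1$-related to $m(y,y,z)=z$ and $E_2$-related to $m(x,y,y)=x$. It would equal $(\beta,\alpha)$, which is not in $A$.
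\end{proof}

\section{Concluding Remarks}

For every finite constraint language, we now know whether few negative samples make consistency checking tractable, assuming $\FPT\ne\Wone$. Beyond the tractability of the underlying CSP with constants, the answer depends only on whether any two flips of the core are compatible.

Two questions remain. First, we do not know whether the exponent in Theorem~\ref{thm:fpt} can be made linear for all mixing templates. Second, templates express neither bounds on the solution size, as in the \textsc{Matching} and \textsc{Independent Set} problems of~\cite{GKS23}, nor the requirement that every sample constrains every pair of vertices, as in \textsc{Split Graph}. It would be interesting to obtain classifications in these settings as well.

\end{document}
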